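\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\centerline{\large\bf A short proof of consistency for two-step screening}
\centerline{\large\bf with multiple studies}
\vspace{.5cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When several studies measure the same features, a screening rule can pool
correlations that are too weak to be detected one at a time. Ma, Ren and Tseng
proposed a two-step rule of this kind and proved its consistency for
sub-Gaussian data. Their argument relies on moderate deviations for
self-normalized covariances and on concentration for variables with
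heavier than exponential tails. We give a short proof in which the only
exponential inequality is Bernstein's. The first step of the rule already
truncates the terms that the second step adds up, so it is enough to estimate
two moments of a bounded variable. The thresholds and the error rate
$O(p^{-L})$ are unchanged, and every $L>0$ is covered. The number of pooled
studies may be $O(n\log p)$, in place of $o(n/\log^2p)$.
\end{abstract}

\section{Introduction}

In regression with far more features than observations, it is common to discard
most features by a cheap marginal test before fitting a model.
\citet{fan2008} gave conditions under which screening by marginal correlation
keeps all relevant features, and \citet{buhlmann2010} connected such rules with
partial faithfulness. For data from several related studies, \citet{ma2020}
introduced the procedure TSA-SIS. It first tests each correlation within each
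study, and then applies a chi-square test to the studies in which the first
test did not reject. Their main result, Theorem 2, says that the procedure
retains exactly those features whose correlation with the response is non-zero
in every study. Our references to that paper are to its arXiv version.

The original proof, the only one we know of, rests on three lemmas. The first
takes a moderate deviation bound for self-normalized covariances from
\citet{cai2011} and adds a uniform rate for the estimated variances. The second
controls a sum of squares through the inequality of \citet{adamczak2011} for
variables with finite Orlicz $\psi_{1/2}$-norm. The third bounds the effect of
empirical centering. Null and non-null features are then handled by separate
chains of inequalities, and the non-null case needs a further concentration
bound for a cross term.

In this paper, we use the fact that a statistic enters the second step only if
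its square is $O(\log p)$. The pooled statistic is therefore a sum of
independent \emph{bounded} variables. We apply Bernstein's inequality to these
variables directly, with their random denominators left in place, and treat
null and non-null features at once. What remains is a single lemma about one
feature in one study. For the estimated variance it needs only a mean square
bound and a tail bound at a fixed distance. Neither the three lemmas above nor
the results of \citet{cai2011} and \citet{adamczak2011} are used.

The devices in that lemma are classical. We view a studentized statistic as a
smooth function of sample moments, as in \citet{bhattacharya1978}. We compare
it with its known-variance version, as \citet{ma2020} do, and we truncate the
observations, as \citet{cai2011} do. Means and variances of thresholded sums of
squares also appear in \citet{zhong2013} and \citet{chen2019}, where the terms
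above the threshold are the ones kept.

Sections \ref{sec:model} and \ref{sec:procedure} recall the model and the
procedure. Section \ref{sec:theory} states the results, and Section
\ref{sec:discussion} comments on them. The theorems are proved in Section
\ref{sec:proofs} and the lemma in the Appendix.

\section{Model and Notation}\label{sec:model}

There are $K$ independent studies. Study $k\in[K]=\{1,\ldots,K\}$ supplies $n$
i.i.d.\ copies of $(X^{(k)},Y^{(k)})\in\mathbb{R}^p\times\mathbb{R}$, where
\begin{equation}\label{eq:model}
Y^{(k)}=\sum_{j=1}^p\beta_j^{(k)}X_j^{(k)}+\epsilon^{(k)}
\end{equation}
and the error is centered and uncorrelated with $X^{(k)}$. Let $Z_j^{(k)}$ and
$W^{(k)}$ denote $X_j^{(k)}$ and $Y^{(k)}$ standardized to mean zero and
variance one, and put
\[
\rho_j^{(k)}=E(Z_j^{(k)}W^{(k)}),\qquad
\theta_j^{(k)}=\operatorname{var}(Z_j^{(k)}W^{(k)}),\qquad
\mu_j^{(k)}=\rho_j^{(k)}\sqrt{n/\theta_j^{(k)}}.
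\]
The features to be discarded and retained form the sets
\[
\A^{[0]}=\{j\in[p]:\rho_j^{(k)}=0\text{ for some }k\},\qquad
\A^{[1]}=[p]\setminus\A^{[0]}.
\]
We write $\Phi$ and $\varphi_d$ for the distribution functions of $N(0,1)$ and
$\chi^2_d$. A bar denotes an average over the $n$ observations of a study.
Limits are taken as $n,p\to\infty$.

\section{Screening procedure with multiple studies}\label{sec:procedure}

Let $\hat\sigma_j^{(k)}$ and $\hat\theta_j^{(k)}$ be the empirical mean and
variance, both with divisor $n$, of the products
$(X_{ij}^{(k)}-\bar X_j^{(k)})(Y_i^{(k)}-\bar Y^{(k)})$, $i\in[n]$. Set
\[
\hat T_j^{(k)}=\hat\sigma_j^{(k)}\sqrt{n/\hat\theta_j^{(k)}},
\]
with an arbitrary value if $\hat\theta_j^{(k)}=0$. Given levels $\alpha_1$ and
$\alpha_2$, TSA-SIS treats feature $j$ as follows.

\medskip\noindent{\bf Step 1.} Form
$\hat l_j=\{k:|\hat T_j^{(k)}|\le\Phi^{-1}(1-\alpha_1/2)\}$ and
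$\hat\kappa_j=|\hat l_j|$.

\medskip\noindent{\bf Step 2.} Compute
$\hat L_j=\sum_{k\in\hat l_j}(\hat T_j^{(k)})^2$. Retain $j$ if
$\hat\kappa_j=0$ or if $\hat L_j$ exceeds the cutoff
$\varphi_{\hat\kappa_j}^{-1}(1-\alpha_2)$. The set of retained features is
$\hat\A^{[1]}$.

\section{Theoretical properties}\label{sec:theory}

\subsection{Assumptions and conditions}

Fix $L>0$ and $b\ge0$, and write $a=L+1+b$ and $\lambda=\log p$. Conditions
(C3) and (C4) define a set of studies $l_j$ for each feature. We put
\[
\kappa_j=|l_j|,\qquad D_j=\lambda^2+\sqrt{\kappa_j\lambda}.
\]
\begin{itemize}
\item[(C1)] For some constants $\eta,M_1,\tau_0>0$ and all $j,k$, we have
$E\exp\{\eta(Z_j^{(k)})^2\}\le M_1$, $E\exp\{\eta(W^{(k)})^2\}\le M_1$ and
$\theta_j^{(k)}\ge\tau_0$.
\item[(C2)] $K=O(p^b)$, $\lambda^3=o(n)$ and $\max_j\kappa_j=O(n\lambda)$.
\item[(C3)] For $j\in\A^{[0]}$, let $l_j=\{k:\rho_j^{(k)}=0\}$. Every
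$k\notin l_j$ has $|\mu_j^{(k)}|\ge3a\sqrt{1.01\lambda}$.
\item[(C4)] For $j\in\A^{[1]}$, let
$l_j=\{k:|\mu_j^{(k)}|<a\sqrt{0.99\lambda}\}$. Every $k\notin l_j$ has
$|\mu_j^{(k)}|\ge3a\sqrt{1.01\lambda}$. Moreover,
$n\sum_{k\in l_j}(\rho_j^{(k)})^2\ge C_2D_j$ for a large constant $C_2$.
\end{itemize}
These are the conditions of \citet{ma2020}, except that their (C2) makes the
stronger demand $\kappa_j\lambda^2=o(n)$. They imply $\kappa_j\ge1$ for all
$j$. By (C1), the $\theta_j^{(k)}$ are also bounded above by a constant
$\tau_1=\tau_1(\eta,M_1)$.

\subsection{Consistency of the two-step screening procedure}

We use the original levels, the second of which depends on the feature:
\begin{equation}\label{eq:levels}
\alpha_1=2\{1-\Phi(h)\},\quad h=2a\sqrt\lambda;\qquad
\alpha_2=1-\varphi_{\kappa_j}(\gamma_{\kappa_j}),\quad
\gamma_{\kappa_j}=\kappa_j+C_4D_j,
\end{equation}
where $C_4>0$ is a constant. Clearly $\alpha_1\to0$, and Chebyshev's inequality
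gives $\alpha_2\le2/(C_4^2\lambda)\to0$. The first result concerns Step 1
alone.

\begin{theorem}\label{th1}
Assume (C1)--(C4) and $L+b\ge1$. Then
$P(\hat l_j=l_j\text{ for all }j\in[p])=1-O(p^{-L})$.
\end{theorem}

The restriction $L+b\ge1$ is implicit in the original proofs of both theorems,
since Lemma 1(i) of \citet{ma2020} requires $\delta\ge2$ and is applied with
$\delta=L+1+b$. We prove the main theorem without it.

\begin{theorem}\label{th2}
For every $L>0$ there is a constant $C_*$, depending only on $L$ and the
constants in (C1) and (C2), with the following property. If $C_4\ge C_*$ and
(C1)--(C4) hold with $C_2\ge C_*C_4$, then the procedure with levels
\eqref{eq:levels} satisfies
\[
P(\hat\A^{[1]}=\A^{[1]})=1-O(p^{-L}).
\]
\end{theorem}

\begin{remark}\label{rem:empty}
One may wish to waive the last requirement in (C4) for features with
$l_j=\emptyset$. If $L+b\ge1$, Theorem \ref{th2} still holds, because on the
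event of Theorem \ref{th1} these features have $\hat\kappa_j=0$ and are
retained. For small $L+b$ both conclusions can fail under this waiver; see
Appendix S2.
\end{remark}

\subsection{Partial faithfulness and sure screening property}

Let $\A=\{j:\beta_j^{(k)}\ne0\text{ for all }k\}$. Under partial faithfulness
\citep{buhlmann2010}, $\rho_j^{(k)}=0$ implies $\beta_j^{(k)}=0$, so that
$\A\subseteq\A^{[1]}$. This gives the sure screening property as in
\citet{ma2020}.

\begin{corollary}
If each study is partially faithful and the assumptions of Theorem \ref{th2}
hold, then $P(\A\subseteq\hat\A^{[1]})=1-O(p^{-L})$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

The proof below explains the form of $D_j$. Under the null, Step 2 adds
$\kappa_j$ terms of bounded variance and of size $O(\lambda)$. At error
probability $p^{-L-1}$, the two terms of Bernstein's inequality then have orders
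$\sqrt{\kappa_j\lambda}$ and $\lambda^2$.

It also explains the gain in (C2). The original argument replaces each squared
statistic by its known-variance version, uniformly over studies, at a total
cost of order $\kappa_j\sqrt{\lambda^3/n}$. We make this replacement inside an
expectation, at a cost of order $\kappa_j/\sqrt n$. This is
$O(\sqrt{\kappa_j\lambda})$ whenever $\kappa_j=O(n\lambda)$.

\section{Proofs}\label{sec:proofs}

The letters $C$ and $c$ denote positive constants that depend only on $L$ and
the constants in (C1) and (C2). Inequalities are asserted for all sufficiently
large $n$ and $p$, uniformly in $j$ and $k$.

We use Bernstein's inequality in the following form
\citep[Theorem 2.10]{boucheron2013}. Let $\zeta_1,\ldots,\zeta_N$ be
independent, and let $v,B>0$ satisfy $\sum_iE\zeta_i^2\le v$ and
$\sum_iE|\zeta_i|^q\le q!\,vB^{q-2}/2$ for all integers $q\ge3$. (The second
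condition follows from the first if $|\zeta_i|\le B$.) Then
\begin{equation}\label{eq:bern}
P\Big\{\Big|\sum_i(\zeta_i-E\zeta_i)\Big|\ge\sqrt{2vt}+Bt\Big\}\le2e^{-t},
\qquad t>0.
\end{equation}

Call study $k$ \emph{misassigned} for feature $j$ if it lies in exactly one of
$l_j$ and $\hat l_j$. Its contribution to $\hat L_j$ is
\[
V_j^{(k)}=(\hat T_j^{(k)})^2\,1\{|\hat T_j^{(k)}|\le h\}\in[0,h^2].
\]
The following lemma is proved in Appendix S1.

\begin{lemma}\label{lem}
Assume (C1)--(C4). Fix $j$ and $k$, and write $\mu=\mu_j^{(k)}$ and
$V=V_j^{(k)}$.
\begin{itemize}
\item[(i)] Study $k$ is misassigned with probability at most $5p^{-a^2/2}$. If
$\mu=0$, this probability is also at most $5p^{-a}$.
\item[(ii)] If $k\in l_j$, then
\[
|EV-1-\mu^2|\le C\Big(\frac{1+\mu^2}{\sqrt n}+\frac\lambda K\Big),\qquad
EV^2\le C(1+\lambda\mu^2).
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th1}]
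Here $a\ge2$, so $a^2/2\ge a$. By Lemma \ref{lem}(i), the probability of any
misassignment is at most $5pKp^{-a}=O(p^{-L})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $S_j=\sum_{k\in l_j}V_j^{(k)}$ and $m_j=\sum_{k\in l_j}(\mu_j^{(k)})^2$. By
Lemma \ref{lem}(ii), we may apply \eqref{eq:bern} to $S_j$ with
$v=C(\kappa_j+\lambda m_j)$, $B=h^2$ and $t=(L+1)\lambda$. Adding the bound on
the means, we obtain, with probability at least $1-2p^{-L}$ and for all $j$,
\begin{equation}\label{eq:main}
|S_j-\kappa_j-m_j|
\le C\Big(\sqrt{\kappa_j\lambda}+\lambda\sqrt{m_j}+\lambda^2
+\frac{\kappa_j+m_j}{\sqrt n}\Big)
\le\frac{m_j}2+C_0D_j
\end{equation}
for a constant $C_0$. The last step uses
$C\lambda\sqrt{m_j}\le m_j/4+C^2\lambda^2$ and $\kappa_j=O(n\lambda)$.

Take $C_*=\max(C_0+1,14\tau_1)$. For $j\in\A^{[0]}$ we have $m_j=0$, and for
$j\in\A^{[1]}$ we have $m_j\ge C_2D_j/\tau_1\ge14C_4D_j$. Thus \eqref{eq:main}
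gives
\begin{equation}\label{eq:gap}
S_j\le\gamma_{\kappa_j}-D_j\quad(j\in\A^{[0]}),\qquad
S_j>\kappa_j+6C_4D_j\quad(j\in\A^{[1]}).
\end{equation}
If $L+b\ge1$, the proof is complete: on the event of Theorem \ref{th1},
$\hat\kappa_j=\kappa_j\ge1$, $\hat L_j=S_j$, and the cutoff is
$\gamma_{\kappa_j}$.

\medskip\noindent\emph{The additional range $L+b<1$.}
The margins in \eqref{eq:gap} can absorb one misassigned study. By Lemma
\ref{lem}(i) and independence of the studies, outside an event of probability
\[
5pKp^{-a}+p(5Kp^{-a^2/2})^2=O(p^{-L}),
\]
no study with zero correlation is misassigned and each feature has at most one
misassigned study. Here we used $a^2-2b\ge(L+1)^2\ge L+1$. Suppose that this
and \eqref{eq:gap} hold, and recall that chi-square quantiles increase with the
degrees of freedom.

If $j\in\A^{[0]}$, then $\hat\kappa_j\ge\kappa_j\ge1$ and
$\hat L_j\le S_j+h^2\le\gamma_{\kappa_j}$, so $j$ is discarded. If
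$j\in\A^{[1]}$, then $\hat L_j\ge S_j$ and $\hat\kappa_j\le\kappa_j+1$. Writing
$\kappa=\kappa_j$ and $u=1+4/\kappa$, we see that $j$ is retained provided that
\begin{equation}\label{eq:quantile}
\varphi_{\kappa+2}^{-1}(1-\alpha_2)\le u\gamma_\kappa\le\kappa+6C_4D_j.
\end{equation}
The second inequality holds because $C_4D_j\ge4$. For the first, let $f_d$ be
the $\chi^2_d$ density. For $x\ge\gamma_\kappa\ge\kappa+4$, the bound
$\log y\le y-1$ gives
\[
\log\frac{uf_{\kappa+2}(ux)}{f_\kappa(x)}
=\log\frac x\kappa+\Big(\frac\kappa2+1\Big)\log u-\frac{2x}\kappa
\le\frac{\kappa+4-x}\kappa\le0.
\]
Integrating $uf_{\kappa+2}(ux)\le f_\kappa(x)$ over $x\ge\gamma_\kappa$ yields
$P(\chi^2_{\kappa+2}>u\gamma_\kappa)\le\alpha_2$, which proves
\eqref{eq:quantile}.
\end{proof}

\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\section*{\centerline{Appendix}}

\subsection*{S1. Proof of Lemma \ref{lem}}

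\begin{proof}
Drop the indices $j$ and $k$. The statistic $\hat T$ is unchanged by
standardization, so we compute $\hat\sigma$ and $\hat\theta$ from the pairs
$(Z_i,W_i)$. Let $Q=1+Z^2+W^2$. By (C1) and the Cauchy--Schwarz inequality,
$Ee^{\eta Q/2}\le C$, and hence $EQ^q\le C^qq!$ for all integers $q\ge1$. Define
\[
U=\sqrt{n/\theta}\;\overline{ZW},\qquad R=|U|+\sqrt n\,|\bar Z|,\qquad
\Delta=\max_{r,s\in\{0,1,2\}}\big|\overline{Z^rW^s}-E(Z^rW^s)\big|.
\]

\noindent\emph{Linearization.} The estimator
$\hat\theta=\overline{(Z-\bar Z)^2(W-\bar W)^2}-(\overline{ZW}-\bar Z\bar W)^2$
is a fixed polynomial in the sample moments that appear in $\Delta$. At the
population moments, which are bounded, this polynomial equals
$\theta\ge\tau_0$. Therefore $|(\theta/\hat\theta)^{1/2}-1|\le C\Delta$ once
$\Delta$ is below a small constant. Since
$\hat T=(\theta/\hat\theta)^{1/2}(U-\sqrt{n/\theta}\,\bar Z\bar W)$ and
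$|\bar W|\le\Delta$, there is a constant $\varepsilon>0$ such that
\begin{equation}\label{eq:lin}
|\hat T-U|\le C\Delta R\le0.001R\qquad\text{whenever }\Delta\le\varepsilon.
\end{equation}

\noindent\emph{A good event.} For fixed $x>0$, let $G_x$ be the event that
$\Delta\le\varepsilon$ and that both $|U-\mu|$ and $\sqrt n|\bar Z|$ are at most
$1.001x\sqrt\lambda$. We claim that
\begin{equation}\label{eq:good}
P(G_x^c)\le5p^{-x^2/2}.
\end{equation}
Each of $U-\mu$ and $\sqrt n\bar Z$ has the form $\sqrt n\,\bar\xi$, with
$E\xi=0$, $E\xi^2=1$ and $|\xi|\le CQ$. Apply \eqref{eq:bern} with $v=n$, $B=C$
and $t=x^2\lambda/2$. As $\lambda=o(n)$, this gives
$P(\sqrt n|\bar\xi|>1.001x\sqrt\lambda)\le2p^{-x^2/2}$.

Next, replace each monomial $Z^rW^s$ in $\Delta$ by
$F=Z^rW^s1\{Q\le n^{1/3}\}$. Since $|Z^rW^s|\le Q^2$, this changes its
expectation by at most $n^{-1/3}EQ^3$. It changes its sample mean with
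probability at most $nP(Q>n^{1/3})\le Cne^{-\eta n^{1/3}/2}$. By
\eqref{eq:bern} with $v=Cn$, $B=n^{2/3}$ and $t=\varepsilon n^{1/3}/2$, we have
$|\bar F-EF|\le Cn^{-1/3}+\varepsilon/2$ with probability at least $1-2e^{-t}$.
Hence $P(\Delta>\varepsilon)\le Ce^{-cn^{1/3}}\le p^{-x^2/2}$, because
$\lambda^3=o(n)$. This proves \eqref{eq:good}.

\medskip\noindent\emph{Part (i).} On $G_x$, inequality \eqref{eq:lin} gives
\[
|\hat T-\mu|\le1.004x\sqrt\lambda+0.001|\mu|.
\]
By (C3) and (C4), $|\mu|\le0.995a\sqrt\lambda$ if $k\in l_j$, and
$|\mu|\ge3.01a\sqrt\lambda$ otherwise. Since
\[
1.001\times0.995+1.004<2<0.999\times3.01-1.004,
\]
the study is correctly assigned on $G_a$. If $\mu=0$, it is also correctly
assigned on $G_{3a/2}$. Both bounds now follow from \eqref{eq:good}, as
$9a^2/8\ge a$.

\medskip\noindent\emph{Part (ii).} We have $EU^2=1+\mu^2$ and
$\mu^2\le a^2\lambda$. Adding the variances of the sample moments gives
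$E\Delta^2\le C/n$, and $E(\sqrt n\,\bar\xi)^4\le3+E\xi^4/n$ gives
$ER^4\le C(1+\mu^4)$. On $G_a$ we have $V=\hat T^2$, so \eqref{eq:lin} yields
$V\le2R^2$ and $|V-U^2|\le C\Delta R^2$. On $G_a^c$ we use $V\le h^2$ and
$U^2\le R^2$. By the Cauchy--Schwarz inequality and \eqref{eq:good},
\begin{align*}
|EV-EU^2|&\le CE(\Delta R^2)+E\{(h^2+R^2)1_{G_a^c}\}
\le C\frac{1+\mu^2}{\sqrt n}+C\lambda p^{-a^2/4},\\
EV^2&\le4ER^4+h^4P(G_a^c)\le C(1+\mu^4)\le C(1+\lambda\mu^2).
\end{align*}
Finally, $a^2/4\ge(1+b)^2/4\ge b$, so $p^{-a^2/4}\le C/K$.
\end{proof}

\subsection*{S2. An example for Remark \ref{rem:empty}}

This example is not needed for the theorems. Take $K=1$, $b=0$, $L=1/4$ and
$\lambda^3=o(n)$, so that $h=2.5\sqrt\lambda$. Let $Y$ be uniform on
$\{-1,1\}$, and let $X_j=\rho Y+\sqrt{1-\rho^2}\,N_j$, where the $N_j$ are
i.i.d.\ $N(0,1)$ and independent of $Y$. Linear projection gives
\eqref{eq:model}. Here $\theta=1-\rho^2$, and we choose $\rho$ so that
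$\mu=3.8\sqrt\lambda>3a\sqrt{1.01\lambda}$. Then $\A^{[1]}=[p]$, every $l_j$ is
empty, and the conditions hold apart from the waived requirement.

The variables $U_j$ of S1 are i.i.d.\ $N(\mu,1)$, so
$\min_jU_j/\sqrt\lambda\to3.8-\sqrt2<2.4$ in probability. The bounds
\eqref{eq:lin} and \eqref{eq:good} use only (C1) and $\lambda^3=o(n)$. In
particular, $G_2$ holds for all $j$ with probability at least $1-5/p$. Hence,
with probability tending to one, some $j$ has $|\hat T_j|\le h$. For this
feature $\hat l_j\ne l_j$ and $\hat L_j\le h^2=o(\lambda^2)$, so any cutoff of
at least $C_4\lambda^2$ discards it.

\end{document}
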